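# Bayesian Optimization without an Active Subspace: A Tight Approximation Ratio for Known Stationary Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Bayesian optimization in embedded subspaces usually assume that the objective varies along few directions. We show that a multiplicative approximation needs no such assumption. Let $f$ be drawn from a known centered stationary Gaussian process on $[-1,1]^D$ whose normalized variogram is at most $L\|x\|_\infty$. At any fixed noise level, $\mathrm{poly}(D,\log L)$ evaluations find a point whose expected value is an $\Omega(1/\sqrt{\log(DL)})$ fraction of the expected global maximum. For $2\le L\le\exp(D^{1/4})$, no algorithm with $D^{O(1)}$ evaluations guarantees a fraction of larger order. Moreover, for every budget of $2n$ exact evaluations, a single batch in a random linear embedding comes within a factor $O(\log^{7/2}(DL))$ of the best adaptive policy. The embeddings are computed from the spectral measure of the kernel.

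## 1. Introduction

Bayesian optimization (BO) maximizes an expensive function by modeling it as a Gaussian process (GP). Its general guarantees deteriorate exponentially with the number $D$ of parameters. Munteanu et al. (2019) address this by searching a low-dimensional hashing embedding, and their analysis assumes that the objective has a small active subspace. However, their method also does well on a benchmark that depends on every coordinate, and on a neural network task with no known active subspace.

This leaves two questions. How much of the optimum can be reached in high dimension when the prior has no low-dimensional structure? And how much is lost by searching a linear embedding?

We answer both, up to the factors stated below, for every known centered stationary prior that satisfies a Hölder condition with constant $L$ (Definition 1). This covers squared exponential and the common Matérn kernels with arbitrary anisotropy, and their sums and products. Write $\mathrm{OPT}=\mathbb E\max f$ and $\ell=\ln(DL)$. The contributions are:

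1. An algorithm that returns a point of expected value $\Omega(\mathrm{OPT}/\sqrt\ell)$. Its number of evaluations is polynomial in $D$, $\log L$ and the noise level, and all of them lie in the box (Theorem 5).

2. A lower bound showing that the order $\sqrt\ell$ is optimal for $D^{O(1)}$ evaluations, even exact ones, when $L\le\exp(D^{1/4})$ (Theorem 8).

3. A proof that linear embeddings are nearly optimal at every budget. Given $2n$ exact evaluations, one non-adaptive batch in a random subspace of dimension at most $n+1$ is within a factor $O(\ell^{7/2})$ of every adaptive policy. It is also within this factor of an oracle that picks the best of any $e^n$ prescribed points (Theorem 6 and Lemma 7).

These results count evaluations and concern the expected gain over the prior mean. They do not give vanishing regret. Unlike the hashing embedding, our embeddings depend on the kernel.

**Related Work.** Random embeddings were brought to BO by Wang et al. (2016). Letham et al. (2020) and Papenmeier et al. (2022) study the probability that an embedding contains an optimizer, and Qian et al. (2026) treat an unknown effective dimension. Djolonga et al. (2013) learn the active subspace, while Kandasamy et al. (2015) assume additivity. Without such structure, the regret bounds of Srinivas et al. (2010) and Grünewälder et al. (2010) need exponentially many evaluations in general.

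The closest results for fields of full dimension concern spin glasses. Subag (2021), Montanari (2019) and El Alaoui et al. (2021) optimize mean-field models by a sequence of orthogonal increments, and Huang & Sellke (2022) prove matching hardness for Lipschitz algorithms. Benning & Döring (2024) analyze gradient methods on isotropic fields. These works obtain exact limits by exploiting strong symmetry. We know of no earlier subpolynomial approximation ratio for general stationary priors.

Several of our tools are borrowed. Building the solution from fresh Gaussian increments follows the spin glass algorithms. Equation (2) is a regularized form of the scatter equations of Tyler (1987) and Kent & Tyler (1991); see also Forster (2002). We bound the optimum by chaining mutual information (Russo & Zou, 2016; Asadi et al., 2018), and we estimate smoothed gradients as in Nesterov & Spokoiny (2017). The new observation is that one family of scatter matrices controls both the optimum and the progress of an algorithm.

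**Outline.** Sect. 2 gives the algorithms and their analysis. Sect. 3 proves the lower bound, and Sect. 4 concludes.

## 2. Gaussian Embeddings of Stationary Processes

Sect. 2.1 states the algorithms and Sect. 2.2 explains them. Sect. 2.3 proves the approximation ratio, Sect. 2.4 treats arbitrary budgets, and Sect. 2.5 checks the assumption for common kernels. The symbols $c$, $C$ and $\lesssim$ involve absolute constants only. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm.

### 2.1. The Algorithms

Let $\mathcal X=[-1,1]^D$ with $D\ge2$. Let $f$ be a centered stationary GP on $\mathbb R^D$ with continuous paths. By Bochner's theorem its kernel is $K(x-y)=\int e^{i\omega'(x-y)}d\Lambda(\omega)$ for a finite symmetric measure $\Lambda$. Its variogram is

$$\rho(x)^2=\mathbb E(f(x)-f(0))^2=2\int(1-\cos\omega'x)\,d\Lambda .$$

**Definition 1.** *For $L\ge2$, the prior is $L$-regular if $\max_{\mathcal X}\rho=1$ and $\rho(x)^2\le L\|x\|_\infty$ for all $x\in\mathcal X$.*

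The first condition only fixes the unit of measurement. We assume $L$-regularity throughout and put $\ell=\ln(DL)$ and $\mathrm{OPT}=\mathbb E\max_{\mathcal X}f$. An evaluation at $x\in\mathcal X$ returns $f(x)$ plus independent $N(0,\sigma^2)$ noise.

For a matrix $\Sigma\succ0$ define

$$M(\Sigma)=\int\frac{\omega\omega'}{1+\omega'\Sigma\omega}\,d\Lambda,\qquad \mu(\Sigma)=\operatorname{tr}\Sigma M(\Sigma)=\int\frac{\omega'\Sigma\omega}{1+\omega'\Sigma\omega}\,d\Lambda. \tag{1}$$

Given $\beta\ge\ell$, call a matrix $R$ *admissible* if $R\succeq I/(2\beta)$ and $R_{ii}\le1/\beta$ for all $i$. The covariances of our embeddings solve

$$\Sigma_j^{-1}=R^{-1}+4^jM(\Sigma_j),\qquad j=0,1,2,\dots \tag{2}$$

Write $M_j=M(\Sigma_j)$, $\mu_j=\mu(\Sigma_j)$ and $q_j(\omega)=\omega'\Sigma_j\omega$, and let

$$\Phi(R)=\sum_{j\ge0}2^j\mu_j,\qquad \Phi_n(R)=\max_{j\ge0}\ \min\{\sqrt{n\mu_j},\,2^j\mu_j\}.$$

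**Algorithm 1** Construction of the covariances

1. Input: $\Lambda$, $\beta$, and a criterion, either $\Phi$ or $\Phi_n$.
2. Choose an admissible $R$ that attains at least half the supremum of the criterion.
3. For each $j$, let $\Sigma_j$ be the limit of the iteration $\Sigma\mapsto(R^{-1}+4^jM(\Sigma))^{-1}$ started at $R$.

The main algorithm moves through these covariances from coarse to fine. Put $\varepsilon_j=(100\beta DL^216^j)^{-1}$, $J=\lceil\log_2D\rceil$ and $T=\lceil\log_2(D/\varepsilon_{J+1})\rceil$. List the matrices

$$\Sigma_{j+1}+2^{-t}(\Sigma_j-\Sigma_{j+1}),\qquad 0\le j\le J,\quad 0\le t\le T,$$

in lexicographic order of $(j,t)$ as $\Gamma_1,\dots,\Gamma_m$. The rounds with first index $j$ form *block* $j$. Set $\Gamma_{m+1}=\Sigma_{J+1}$ and $\Delta_k=\Gamma_k-\Gamma_{k+1}$.

**Algorithm 2** Optimization in shrinking Gaussian embeddings

1. Set $x_1=0$. For $k=1,\dots,m$, with $j$ the block of $k$, perform steps 2–4.
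2. From $N$ pairs of evaluations, compute an estimate $\tilde g_k$ of the scaled smoothed gradient
$$g_k=2^{j-2}\,\mathbb E_{u\sim N(0,\Gamma_k)}\big[\Delta_k^{1/2}\Gamma_k^{-1}u\,f(x_k+u)\big].$$
3. Set $Y_k=\tilde g_k+\xi_k$ with a fresh $\xi_k\sim N(0,I)$. Compute the GP predictive mean $\bar Y_k$ and covariance $S_k$ of $Y_k$ given $Y_1,\dots,Y_{k-1}$, as if all estimates were exact.
4. Set $z_k=S_k^{-1/2}(Y_k-\bar Y_k)$ and $x_{k+1}=x_k+\Delta_k^{1/2}z_k$.
5. Draw $\hat x\sim N(x_{m+1},\Gamma_{m+1})$. Return $\hat x$ if it lies in $\mathcal X$, and $0$ otherwise.

**Algorithm 3** One batch in a random linear embedding

1. Let $j$ attain $\Phi_n$. Set $d=\min\{n,\lceil4^j\mu_j\rceil\}$ and $\lambda=c_1/\sqrt{d\mu_j}$ for a small constant $c_1$.
2. Draw $\ln t$ uniformly from $[\ln t_0,0]$, where $t_0=(400L^2D^3)^{-1}$.
3. Draw $u_0,\dots,u_d$ independently from $N(0,t\Sigma_j)$.
4. Observe $y_i=(f(u_i)-f(-u_i))/2$ for $1\le i\le d$, and return $\hat x=u_0+\lambda\sum_iy_iu_i$. If an evaluation point or $\hat x$ would leave $\mathcal X$, return $0$ instead.

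When the criterion is small we use the *two-point rule*: take $x\in\mathcal X$ with $\rho(x)=1$ and return the better of $\pm x/2$. With exact evaluations its expected value is $1/\sqrt{2\pi}$. With noise, $\lceil1+\sigma^2\rceil$ repetitions of each evaluation give at least $1/5$.

### 2.2. Motivation for the Embedding

Averaging $f$ over $N(0,\Sigma)$ suppresses the frequencies with $\omega'\Sigma\omega\gg1$, and the others are nearly linear at this scale. Suppose the linear part has variance $\mu$, spread evenly over $d$ directions. Then a step of typical length along the gradient gains about $\sqrt{d\mu}$. A good embedding must therefore be wide enough to see much variance, but balanced so that no direction dominates.

Equation (2) achieves both. It implies

$$\Sigma_j^{1/2}M_j\Sigma_j^{1/2}\preceq4^{-j}I, \tag{3}$$

with near equality in the directions where $\Sigma_j$ is much narrower than $R$. Thus $4^j\mu_j$ is an effective dimension at scale $j$, and the predicted gain is $2^j\mu_j$. If $f$ has an active subspace of dimension $d_e$, then $M_j$ has rank at most $d_e$, so $4^j\mu_j\le d_e$. The same quantity is defined when there is no active subspace.

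It also limits the optimum. Locating the maximizer to accuracy $\Sigma_j$ takes roughly $4^j\mu_j\ell$ nats and leaves variance about $\mu_j$ undetermined. The square root of the product is $\sqrt\ell$ times the predicted gain.

### 2.3. Theoretical Foundation for the Embedding

Subadditivity of $\rho$ gives $\rho(x)\le1+\|x\|_\infty$ on $\mathbb R^D$, and hence $\rho(x)^2\le L\|x\|_\infty+4\|x\|_\infty^2$. For $u\sim N(0,\Sigma)$ we have $\mathbb E\rho(u)^2=2\int(1-e^{-\omega'\Sigma\omega/2})d\Lambda\ge\mu(\Sigma)$. Therefore

$$\mu(\Sigma)\le5L\sqrt{\operatorname{tr}\Sigma}\ \text{ if }\operatorname{tr}\Sigma\le1,\qquad \mu(\Sigma)\lesssim1\ \text{ if }\max_i\Sigma_{ii}\le1/\ell. \tag{4}$$

**Lemma 2.** *For admissible $R$, the limits in Algorithm 1 exist and solve (2). They satisfy $R\succeq\Sigma_0\succeq\Sigma_1\succeq\cdots$ and $\Sigma_j\succeq\varepsilon_jI$. Let $p_{1j}\ge\dots\ge p_{Dj}$ be the eigenvalues of $4^jR^{1/2}M_jR^{1/2}$. Then $4^{-j}p_{ij}$ is nondecreasing in $j$, and*

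$$1+p_{ij}\le D/\varepsilon_j,\qquad 4^j\mu_j=\sum_i\frac{p_{ij}}{1+p_{ij}}\le D. \tag{5}$$

*Proof.* The map $M$ reverses the semidefinite order. So $F_j(\Sigma)=(R^{-1}+4^jM(\Sigma))^{-1}$ is increasing in $\Sigma$ and decreasing in $j$. Clearly $F_j(R)\preceq R$. By (4),

$$\varepsilon_jF_j(\varepsilon_jI)^{-1}\preceq\big(2\beta\varepsilon_j+4^j\mu(\varepsilon_jI)\big)I\preceq\big(\tfrac1{50}+\tfrac12\big)I\preceq I.$$

Hence the iterates decrease and stay above $\varepsilon_jI$. Their limit is a fixed point by dominated convergence, and it decreases with $j$. Thus $M_j$ increases with $j$, and so does $4^{-j}p_{ij}$. Finally, the numbers $1+p_{ij}$ are the eigenvalues of $R^{1/2}\Sigma_j^{-1}R^{1/2}$. Together with $R\preceq DI$ and (1), this gives (5). □

In particular $\Phi\le2D$. We now bound the optimum in terms of $\Phi$. With $I(\cdot\,;\cdot)$ denoting mutual information, define

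$$\mathrm{OPT}_n=\sup\{\mathbb Ef(x):\ x\text{ is a random point of }\mathcal X\text{ with }I(x;f)\le n\}.$$

The best of any $e^n$ prescribed points qualifies, so $\mathrm{OPT}=\sup_n\mathrm{OPT}_n$ by continuity of $f$.

**Lemma 3.** *Let $x$ be a random point of $\mathcal X$ with $I(x;f)\le n<\infty$ and $\mathbb Exx'\preceq V$, where $V\succ0$. For matrices $Q_j\succeq0$, $j\ge0$, put*

$$E_j=(V^{-1}+Q_j)^{-1},\quad H_j=\ln\det(I+VQ_j),\quad \delta_j^2=\int\min\{4,\omega'E_j\omega\}\,d\Lambda,$$

*and let $H_{-1}=0$ and $\delta_{-1}=1$. If $\delta_j\to0$, then*

$$\mathbb Ef(x)\le\sum_{j\ge0}(\delta_{j-1}+\delta_j)\sqrt{\min\{2n,\,H_{j-1}+H_j\}}.$$

*Proof.* For random points $a,b$ we have (cf. Russo & Zou, 2016)

$$\mathbb E[f(a)-f(b)]\le\sqrt{2\,I((a,b);f)\;\mathbb E\rho(a-b)^2}. \tag{6}$$

Indeed, by the Donsker–Varadhan inequality, the conditional mean given $(a,b)$ is at most $\rho(a-b)\sqrt{2\,\mathrm{KL}(P_{f|a,b}\|P_f)}$. Cauchy–Schwarz then gives (6).

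Let $\zeta_j\sim N(0,I)$ be independent of each other and of $(x,f)$. Put $x^{(j)}=E_jQ_j^{1/2}(Q_j^{1/2}x+\zeta_j)$ and $x^{(-1)}=0$. The error $x-x^{(j)}=E_jV^{-1}x-E_jQ_j^{1/2}\zeta_j$ has second moment matrix at most $E_j$. Jensen's inequality gives $\mathbb E\rho(x-x^{(j)})^2\le\delta_j^2$, and this also holds for $j=-1$.

The Gaussian channel bound gives $I(x^{(j)};x)\le H_j/2$. The channels are independent given $x$, so by data processing

$$I((x^{(j-1)},x^{(j)});f)\le\min\{n,(H_{j-1}+H_j)/2\}.$$

Apply (6) to consecutive points and sum. The remainder $\mathbb E[f(x)-f(x^{(j)})]$ is at most $\sqrt{2n}\,\delta_j$, which tends to zero. □

**Lemma 4.** *Let $\beta\ge\ell$. With suprema taken over admissible $R$,*

1. $\mathrm{OPT}\lesssim\sqrt\beta\,(1+\sup\Phi)$,
2. $\mathrm{OPT}_n\lesssim\ell\sqrt{\beta\ln(\beta DL)}\,(1+\sup\Phi_n)$.

*Proof.* Let $x$ be a random point of $\mathcal X$ with $I(x;f)\le n<\infty$. Put $V=I+\mathbb Exx'$. Then $R=V/(2\beta)$ is admissible.

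For the first claim, apply Lemma 3 with $Q_j=\beta4^jM_j$. Then $H_j=\sum_i\ln(1+2\beta^2p_{ij})$. By (5), each summand is $O(\beta+j)$. Splitting the frequencies at $q_j=1$ and using $\operatorname{tr}E_jQ_j\le H_j$ gives

$$\delta_j^2\le8\mu_j+2\operatorname{tr}E_jM_j\le8\mu_j+\frac{2H_j}{\beta4^j},$$

which tends to zero. The $j$-th term in Lemma 3 is at most

$$2^j\sqrt\beta\,(\delta_{j-1}^2+\delta_j^2)+\frac{H_{j-1}+H_j}{2^j\sqrt\beta}.$$

Summing over $j$,

$$\mathbb Ef(x)\lesssim\sqrt\beta\,(1+\Phi)+\beta^{-1/2}\sum_j2^{-j}H_j. \tag{7}$$

We bound the last sum one eigenvalue at a time. Ignore the indices $i$ with $p_{ij}=0$ for all $j$. For any other $i$, let $j_i$ be the first $j$ with $p_{ij}\ge1$, which exists by Lemma 2. Then (5) gives $\sum_i2^{-j_i}\le2\Phi$.

For $j=j_i-k$ with $k\ge1$, monotonicity of $4^{-j}p_{ij}$ gives $p_{ij}\le4^{1-k}$. These levels contribute at most

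$$2^{-j_i}\sum_{k\ge1}2^k\ln(1+8\beta^24^{-k})\lesssim\beta2^{-j_i}.$$

Here we used $\ln(1+y)\le4y^{1/4}$ when $2^k\le\beta$, and $\ln(1+y)\le y$ otherwise. The levels $j\ge j_i$ contribute $O((\beta+j_i)2^{-j_i})$. This is $O(\beta2^{-j_i}+1/D)$, as one sees by comparing $j_i$ with $2\log_2D$. Hence $\sum_j2^{-j}H_j\lesssim\beta\Phi+1$, and (7) proves the first claim.

For the second claim take $Q_j=4^jM_j/(2\beta)$ and write $\ell_\beta=\ln(\beta DL)$. Now $E_j=2\beta\Sigma_j$, so $\delta_j^2\le10\beta\mu_j$. Since $\ln(1+p)\le\frac p{1+p}(1+\ln(1+p))$, (5) gives

$$H_j=\sum_i\ln(1+p_{ij})\lesssim(\ell_\beta+j)4^j\mu_j.$$

As $\mu_j\le\mu_{j-1}$, the $j$-th term in Lemma 3, for $j\ge1$, is at most a constant times

$$\sqrt{\beta(\ell_\beta+j)}\,\min\{\sqrt{n\mu_{j-1}},2^{j-1}\mu_{j-1}\}\le\sqrt{\beta(\ell_\beta+j)}\,\min\{\Phi_n,2^{1-j}D\}.$$

The terms with $1\le j\le\log_2D$ sum to $O(\ell\sqrt{\beta\ell_\beta}\,\Phi_n)$. The later terms sum to $O(\sqrt{\beta\ell_\beta})$. The term $j=0$ obeys the same bound, because $\mu_0\lesssim1$ by (4). □

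Our main result says that Algorithm 2 collects a constant fraction of $\Phi$.

**Theorem 5.** *For every $L$-regular centered stationary prior there is an algorithm, depending on the prior and on $\sigma$, whose output $x_{\rm out}\in\mathcal X$ satisfies*

$$\mathbb Ef(x_{\rm out})\ge\frac{c}{\sqrt{\ln(DL)}}\;\mathbb E\max_{\mathcal X}f.$$

*It makes $\mathrm{poly}(D,\log L,\sigma)$ evaluations, all in $\mathcal X$, in $O(\ell^2)$ batches.*

*Proof.* Run Algorithm 1 with criterion $\Phi$ and $\beta=C_1\ell$ for a large constant $C_1$. By Lemma 4, $\mathrm{OPT}\lesssim\sqrt\beta(1+\Phi)$. If $\Phi<200$, the two-point rule suffices. So it is enough to show that Algorithm 2 achieves $\Phi/50-2$.

There are $m=O(\ell^2)$ rounds. If round $k$ has indices $(j,t)$, then Lemma 2 and the choice of $T$ give

$$0\preceq\Delta_k\preceq2^{-t}\Sigma_j\preceq\Gamma_k\preceq2\Gamma_{k+1}. \tag{8}$$

We first analyze the *ideal run*, in which $\tilde g_k=g_k$ and $\hat x$ may leave the box.

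*An identity for the gain.* Let $\mathcal H$ be the real Hilbert space of functions $h\in L^2(\Lambda)$ with $h(-\omega)=\overline{h(\omega)}$. Write $f(x)=W(\varphi_x)$, where $\varphi_x(\omega)=e^{i\omega'x}$ and $W$ is the isonormal Gaussian process on $\mathcal H$. Then $v'g_k=W(B_kv)$ for the operator $B_k:\mathbb R^D\to\mathcal H$ given by

$$(B_kv)(\omega)=2^{j-2}\,i\,(\omega'\Delta_k^{1/2}v)\,e^{i\omega'x_k}\,e^{-\omega'\Gamma_k\omega/2}.$$

The operator $B_k$ is determined by the earlier rounds, so the usual GP regression formulas apply. Before round $k$ the posterior covariance of $W$ is

$$P_k=\Big(I+\sum_{a<k}B_aB_a^*\Big)^{-1},$$

and $S_k=I+B_k^*P_kB_k$. The vectors $z_k$ are independent standard normals, and

$$\mathbb E[W(h)\mid Y_1,\dots,Y_m]=\sum_k\langle h,G_kz_k\rangle,\qquad G_k=P_kB_kS_k^{-1/2}. \tag{9}$$

Given the rounds before $k$, the vectors $\hat x-x_k$ and $z_k$ are jointly Gaussian. The former has covariance $\Gamma_k$, and their cross-covariance is $\Delta_k^{1/2}$. Therefore the conditional mean of $\varphi_{\hat x}\,z_k'v$ is $2^{2-j}B_kv$. Substituting in (9),

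$$\mathbb Ef(\hat x)=\sum_{j=0}^J2^{2-j}\sum_{k\in\text{block }j}\mathbb E\operatorname{tr}\big(B_k^*P_kB_kS_k^{-1/2}\big). \tag{10}$$

*The rounds overlap little.* Put $N_j=\sum_{k\in\text{block }j}B_kB_k^*$. We claim that $N_j\preceq I/4$, wherever the points $x_k$ lie. For $h\in\mathcal H$ and a unit vector $v$, Cauchy–Schwarz, (3) and (8) give

$$\begin{aligned}
\langle h,B_kv\rangle^2&\le4^{j-2}\;v'\Delta_k^{1/2}M_j\Delta_k^{1/2}v\int|h|^2(1+q_j)e^{-\omega'\Gamma_k\omega}d\Lambda\\
&\le\frac1{16}\int|h|^2\,2^{-t}(1+q_j)e^{-2^{-t}q_j}d\Lambda .
\end{aligned}$$

Since $ye^{-y}\le2\int_{y/2}^ye^{-s}ds$, we have $\sum_{t\ge0}2^{-t}(1+q)e^{-2^{-t}q}\le4$ for all $q\ge0$. Maximizing over $v$ in each round and summing over $t$ proves the claim.

In particular $S_k\preceq2I$. For $k$ in block $j$ we also have $P_k\succeq I-\sum_{a\le j}N_a$. So (10) yields

$$\mathbb Ef(\hat x)\ge\frac1{\sqrt2}\sum_j2^{2-j}\,\mathbb E\Big[\operatorname{tr}N_j-\frac14\sum_{a\le j}\operatorname{tr}N_a\Big]\ge\sqrt2\sum_j2^{-j}\,\mathbb E\operatorname{tr}N_j. \tag{11}$$

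*Summing the scales.* Write $\gamma_k=\omega'\Gamma_k\omega$. Since $\gamma_{k+1}\ge\gamma_k/2$,

$$\operatorname{tr}B_k^*B_k=4^{j-2}\int(\gamma_k-\gamma_{k+1})e^{-\gamma_k}d\Lambda\ge4^{j-2}\int\!\!\int_{\gamma_{k+1}}^{\gamma_k}e^{-2s}\,ds\,d\Lambda.$$

Hence $\operatorname{tr}N_j\ge4^{j-2}(\nu_j-\nu_{j+1})$, where $\nu_j=\frac12\int(1-e^{-2q_j})d\Lambda$ lies in $[\mu_j/2,2\mu_j]$. Summation by parts and (5) give

$$\sum_{j\le J}2^j(\nu_j-\nu_{j+1})\ge\frac12\sum_{j\le J}2^j\nu_j-2^J\nu_{J+1}\ge\frac{\Phi-1}4-\frac12.$$

With (11), the ideal run satisfies $\mathbb Ef(\hat x)\ge\Phi/50-1$.

*Finitely many evaluations.* In round $k$, draw $N$ independent vectors $u\sim N(0,\Gamma_k)$. For each, let $y$ be half the difference of the observations at $x_k\pm u$ if both points lie in $\mathcal X$, and let $y=0$ otherwise. Define $\tilde g_k$ as the average of $2^{j-2}\Delta_k^{1/2}\Gamma_k^{-1}u\,y$.

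Along the ideal run, each point $\tilde x\in\{\hat x,x_k\pm u\}$ has law $N(0,\Sigma_0)$. It leaves $\mathcal X$ with probability at most $\eta=2De^{-\beta/2}$, and $\|\rho(\tilde x)\|_8\lesssim1$. Also $\sum_kG_kG_k^*=I-P_{m+1}\preceq I$. So by (9), the posterior mean of $f(\tilde x)-f(0)$ is at most $\rho(\tilde x)\|(z_1,\dots,z_m)\|$ in absolute value. Its posterior standard deviation is at most $\rho(\tilde x)$. Consequently

$$\|f(\tilde x)-f(0)\|_4\lesssim\sqrt{mD}. \tag{12}$$

We have $2^j\le2D$ and $\Delta_k\preceq\Gamma_k$. Bounding the bias by Hölder's inequality and the fluctuation by its variance, we obtain along the ideal run

$$\mathbb E\|\tilde g_k-g_k\|\lesssim D^2\sqrt m\,\big(\sqrt\eta+(1+\sigma)/\sqrt N\big).$$

The total variation distance between $N(g,I)$ and $N(\tilde g,I)$ is at most $\|g-\tilde g\|$. Conditionally on $f$, we can therefore couple the two runs round by round so that $x_{\rm out}\ne\hat x$ with probability

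$$\pi\lesssim\eta+D^2m^{3/2}\big(\sqrt\eta+(1+\sigma)/\sqrt N\big).$$

The variance of a Gaussian supremum is at most the largest variance, so

$$\Big\|\sup_{\mathcal X}|f-f(0)|\Big\|_2\le2\,\mathrm{OPT}+1\lesssim D\sqrt\beta.$$

Together with (12), this shows that the two expected values differ by $O(D\sqrt{\pi\beta m})$. That is at most $1$ when $C_1$ is large and $N=\lceil C(1+\sigma)^2\beta^2m^5D^8\rceil$. □

### 2.4. Generalization to Arbitrary Budgets

With few evaluations, OPT may be out of reach for every algorithm. The appropriate benchmark is then $\mathrm{OPT}_n$, and a single embedding approximates it.

**Theorem 6.** *For every $L$-regular centered stationary prior and every integer $n\ge1$ there is an algorithm, depending on the prior, with*

$$\mathbb Ef(x_{\rm out})\ge c\,\ell^{-7/2}\,\mathrm{OPT}_n.$$

*It makes one batch of at most $2\min\{n,D\}$ exact evaluations. These points and its output lie in $\mathcal X$ and in a linear subspace of dimension at most $n+1$ that is drawn independently of $f$.*

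Taking $n$ large shows that $2D$ non-adaptive exact evaluations already achieve $\Omega(\ell^{-7/2}\,\mathrm{OPT})$.

*Proof.* Run Algorithm 1 with criterion $\Phi_n$ and $\beta=C_2\ell^2$. Lemma 4 gives $\mathrm{OPT}_n\lesssim\ell^{5/2}(1+\Phi_n)$. If $\Phi_n\le C_3\ell$, the two-point rule suffices. Otherwise we show that Algorithm 3 achieves $c\Phi_n/\ell-C$, which is enough for large $C_3$.

Drop the index $j$ from $\Sigma_j,M_j,\mu_j,q_j$. We have $\mu\lesssim1$ and $\Phi_n^2=\mu\min\{n,4^j\mu\}$. With (5), this gives

$$10\ell\le d\le\min\{D,\,2\cdot4^j\mu\},\qquad d\mu\ge\Phi_n^2,\qquad\mu\ge1/D.$$

For now, ignore the box.

*Size of the step.* Fix $t$ and $w\in\mathbb R^D$, and put $\tau^2=t\,w'\Sigma w$. Given $u_1,\dots,u_d$, the variable $w'(\hat x-u_0)$ is centered normal with variance

$$v(w)=\lambda^2\Big\|\sum_iZ_i\Big\|_{L^2(\Lambda)}^2,\qquad Z_i(\omega)=(w'u_i)\sin\omega'u_i.$$

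We have $\mathbb EZ_i=t(w'\Sigma\omega)e^{-tq/2}$, and $te^{-tq}\le1/(1+q)$ because $t\le1$. So (3) gives $\|\mathbb EZ_i\|^2\le4^{-j}\tau^2$, and thus $d\,\|\mathbb EZ_i\|\le\tau\sqrt{2d\mu}$.

By Minkowski's inequality, $\int\sin^2(\omega'u_i)\,d\Lambda$ has $L^p$ norm at most $\int\min\{1,Cpq\}d\Lambda\lesssim p\mu$. Hence $\|Z_i\|$ has $L^p$ norm $O(p\tau\sqrt\mu)$ for all $p\ge2$.

We use Bernstein's inequality in Hilbert space (Pinelis, 1994): if $Z_1,\dots,Z_d$ are i.i.d. and $\|Z_i\|$ has $L^p$ norm at most $bp$ for all $p\ge2$, then $\|\sum_i(Z_i-\mathbb EZ_i)\|$ has $L^p$ norm $O(b(\sqrt{pd}+p))$. It gives

$$\big\|\sqrt{v(w)}\big\|_p\lesssim c_1\tau\sqrt p\qquad(2\le p\le d). \tag{13}$$

*The gain.* Condition on $t,u_1,\dots,u_d$, and let $G$ be the covariance matrix of $y$. Averaged over $u_0$, the posterior mean of $f(x+u_0)$ is $k(x)'G^-y$, where $G^-$ is the pseudoinverse and

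$$k_i(x)=\int\sin(\omega'x)\sin(\omega'u_i)\,e^{-tq/2}\,d\Lambda.$$

The map $k$ has bounded derivatives and takes values in the range of $G$. With $a_i=\omega'u_i$, Gaussian integration by parts in $y$ gives

$$\mathbb E[f(\hat x)\mid t,u_1,\dots,u_d]=\lambda\int e^{-tq/2}e^{-v(\omega)/2}\sum_ia_i\sin a_i\;d\Lambda.$$

Replacing $e^{-v(\omega)/2}$ by $1$ changes the integrand by at most $\frac12e^{-tq/2}v(\omega)\sum_ia_i^2$. Given $t$, we have $\mathbb E\,a_i\sin a_i=tq\,e^{-tq/2}$. Also $\mathbb E\,v(\omega)\sum_ia_i^2\lesssim c_1^2d(tq)^2$, by Cauchy–Schwarz and (13) with $p=4$. Therefore

$$\mathbb Ef(\hat x)\ge\frac{\lambda d}{\ln(1/t_0)}\int\!\!\int_{t_0}^1\Big(tq\,e^{-tq}-Cc_1^2(tq)^2e^{-tq/2}\Big)\frac{dt}t\,d\Lambda.$$

The first term integrates to $\int(e^{-t_0q}-e^{-q})d\Lambda\ge\mu-2\mu(t_0\Sigma)$. This is at least $\mu/2$, since (4) gives $\mu(t_0\Sigma)\le1/(4D)$. The second term integrates to at most $Cc_1^2\int\min\{4,q^2/2\}d\Lambda\le8Cc_1^2\mu$. For small $c_1$ we obtain $\mathbb Ef(\hat x)\gtrsim\sqrt{d\mu}/\ell\ge\Phi_n/\ell$.

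*The box.* Take $p=10\ell$. By (13), every coordinate of $\hat x$ has $L^p$ norm $O(p/\sqrt\beta)$, and so does every coordinate of each $u_i$. This is at most $1/e$ for large $C_2$. By Markov's inequality, some point leaves $\mathcal X$ with probability at most $2D^2e^{-p}\lesssim D^{-8}$.

The same moment bound gives $\|\rho(\hat x)\|_4\lesssim1$. The argument for (12), with $y'G^-y$ in place of $\sum_k\|z_k\|^2$, gives $\|f(\hat x)-f(0)\|_2\lesssim\sqrt d$. So returning $0$ on the exceptional event loses $O(1)$. □

The next lemma shows that Theorem 6 competes with every policy that has the same budget.

**Lemma 7.** *Every adaptive randomized algorithm that makes at most $2n$ exact evaluations has expected value at most $\sqrt2\,\mathrm{OPT}_n$.*

*Proof.* Let $g$ be an independent copy of $f$. Run the algorithm on $f^+=(f+g)/\sqrt2$, which has the law of $f$, and let $x$ be its output. Since $f-g$ is centered and independent of $f^+$, we have $\mathbb Ef^+(x)=\sqrt2\,\mathbb Ef(x)$.

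Fix the algorithm's random seed. Given the earlier answers, the next answer is normal with some variance $s^2$. Given $f$ as well, it is normal with variance $s^2/2$. So each answer carries at most $\frac12\ln2$ nats about $f$, and the chain rule gives $I(x;f)\le n\ln2\le n$. □

### 2.5. Application to Popular Kernels

Consider $K(x)=\kappa(\|Ax\|)$ for an arbitrary nonzero matrix $A$, and let $b=\max_{\mathcal X}\|Ax\|$ be the radius of the box in length scales. For the squared exponential, Matérn-3/2 and Matérn-5/2 kernels, $1-\kappa(s)$ is within constant factors of $\min\{s^2,1\}$. For the exponential kernel it is within constant factors of $\min\{s,1\}$. Since $\|Ax\|\le b\|x\|_\infty$, the normalized prior is $L$-regular with $L=O(1+b)$.

For a positively weighted sum or a product of such kernels, the variogram lies between the maximum and the sum of the variograms of the components. So one may take for $L$ the sum of their constants. This includes additive models whose groups overlap and are arbitrarily rotated. With polynomially many components and length scales at least $1/\mathrm{poly}(D)$, the ratio in Theorem 5 is $O(\sqrt{\log D})$.

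## 3. A Matching Lower Bound

**Theorem 8.** *For every $a\ge1$ there is a constant $C_a$ with the following property. For all $D\ge2$ and $2\le L\le\exp(D^{1/4})$ there is an $L$-regular centered stationary prior for which every algorithm with $n\le D^a$ exact evaluations satisfies*

$$\mathbb Ef(x_{\rm out})\le\frac{C_a}{\sqrt{\ln(DL)}}\;\mathbb E\max_{\mathcal X}f.$$

We may assume that $D$ is large, since otherwise $\ell$ is bounded. Let $g$ have kernel $e^{-\|x-y\|^2/2}$ on $\mathcal Y=[-L/4,L/4]^D$, and write $g(x)=W(\varphi_x)$. We first show that a subspace of polynomial dimension is informative only on a small part of $\mathcal Y$.

**Claim 9.** *Let $\Pi$ be an orthogonal projection of rank at most $n$ in feature space, where $1\le n\le D^a$, and let $0<\tau\le1/4$. Then $\{x\in\mathcal Y:\|\Pi\varphi_x\|\ge\tau\}$ is covered by $\exp(C_aD\ln(1/\tau))$ balls of radius $C\sqrt{a+\ln(1/\tau)}$.*

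*Proof.* Call the set $S$. Put

$$N=8n/\tau^2,\quad \gamma=D^{-1/4},\quad b=\lceil4\ln N/\ln D\rceil,\quad r_0^2=2b+2\ln(4/\tau^2).$$

For any center $o$, the features can be realized isometrically as

$$\varphi_x=e^{-\|x-o\|^2/2}\bigoplus_{i\ge0}(x-o)^{\otimes i}/\sqrt{i!}.$$

Let $\chi_x$ be the part of degree at least $b$. The squared norm of the remaining part is the probability that a Poisson variable of mean $\|x-o\|^2$ is below $b$. This is at most $e^{b-\|x-o\|^2/2}$. So $\|\Pi\chi_x\|\ge\tau/2$ whenever $x\in S$ and $\|x-o\|\ge r_0$.

Suppose that $N_1$ such points, seen from $o$, have pairwise cosines at most $\gamma$ in absolute value. Then $|\langle\chi_x,\chi_y\rangle|\le\gamma^b\le1/N$ for distinct points, so their Gram matrix has norm at most $1+N_1/N$. Hence

$$N_1\tau^2/4\le\sum_x\|\Pi\chi_x\|^2\le n(1+N_1/N),$$

which forces $N_1\le N$.

Now consider the ball of radius $r\ge2r_0$ around $o$. Take a maximal family of this kind among its points that lie in $S$ at distance at least $r/2$ from $o$. Each point of $S$ in that shell has absolute cosine above $\gamma$ with the unit direction $u$ of some member. So it lies within $r\sqrt{1-\gamma^2/4}$ of one of $o\pm\gamma ru/2$. Thus the part of $S$ in the ball is covered by $2N+1$ balls of this smaller radius.

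Starting from radius $L\sqrt D$, we reach a radius below $2r_0$ after $O(\ell\sqrt D)=O(D^{3/4})$ repetitions. The claim follows because $\ln(2N+1)\lesssim a\ln D+\ln(1/\tau)$. □

*Proof of Theorem 8.* We first show that $n$ adaptive evaluations of $g$ achieve expected value at most $C_a\sqrt D$.

Let $\Pi_i$ project onto the span of the features of the first $i$ queries. Let $e_i$ be the new Gram–Schmidt vector, or zero if the span does not grow. The posterior mean of $W(h)$ is $F(h)=\sum_i\xi_i\langle e_i,h\rangle$. Here the $\xi_i$ are independent standard normals, and $e_i$ and $\Pi_i$ are determined before $\xi_i$ is seen. It suffices to bound $\mathbb E\sup_{\mathcal Y}F(\varphi_x)$.

Let $\mathcal N_r$ be a maximal $2^{-r}$-separated subset of $\mathcal Y$. The *links* of order $0$ are the vectors $\varphi_x$ with $x\in\mathcal N_0$. The links of order $r\ge1$ are the vectors $\varphi_x-\varphi_{\bar x}$, where $x\in\mathcal N_r$ and $\bar x$ is a fixed nearest point of $\mathcal N_{r-1}$. A link of order $r$ has norm at most $\min\{1,2^{1-r}\}$. For a link $h$, split $F(h)=\sum_{k\ge0}F_k(h)$, where

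$$F_k(h)=\sum_i\xi_i\langle e_i,h\rangle\,\mathbf 1\{2^{-k-1}<\|\Pi_ih\|\le2^{-k}\}.$$

Only $k\ge r-1$ occurs. The coefficients are predictable and their squares sum to at most $4^{-k}$. Let $A_h$ be the event that the indicator is ever one. Conditioning on the first such time gives, for $\theta>0$,

$$\mathbb E\big[e^{\theta F_k(h)}\mathbf 1_{A_h}\big]\le\Pr(A_h)\,e^{\theta^24^{-k}/2}. \tag{14}$$

On $A_h$, an endpoint $x$ of the link has $\|\Pi_n\varphi_x\|\ge2^{-k-2}$. Links have length at most $1$, and a ball of radius $s$ contains at most $(1+2^{r+1}s)^D$ points of $\mathcal N_r$. So by Claim 9, in every run at most $\exp(C_aD(k+1))$ links of order $r\le k+1$ satisfy $A_h$.

Sum (14) over the links of order $r$ and optimize $\theta$. Since $F_k(h)=0$ outside $A_h$, this gives

$$\mathbb E\max_h\,\max\{F_k(h),0\}\le C_a2^{-k}\sqrt{D(k+1)}.$$

Every feature of a net point is a sum of links of distinct orders, and $x\mapsto F(\varphi_x)$ is continuous. Summing over $r\le k+1$ and then over $k$ yields $\mathbb E\sup_{\mathcal Y}F(\varphi_x)\le C_a\sqrt D$.

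On the other hand, a volume comparison gives $|\mathcal N_0|\ge(L\sqrt D/9)^D$. Sudakov's inequality then gives $\mathbb E\max_{\mathcal Y}g\gtrsim\sqrt{D\ell}$.

Finally, let $f(x)=f_0(x_1)+D^{-1/4}g(Lx/4)$. Here $f_0$ is independent of $g$ and has kernel $\alpha\cos(x_1-y_1)$, with $\alpha=O(1)$ chosen so that $\max_{\mathcal X}\rho=1$. On $\mathcal X$, the variogram of the first summand is at most $|x_1|$ by convexity, and that of the second is at most $L\|x\|_\infty/2$. So $f$ is $L$-regular.

We have $\mathrm{OPT}\gtrsim D^{1/4}\sqrt\ell$. Even an algorithm that is told $f_0$ achieves at most $C+C_aD^{1/4}$. □

Stationarity cannot be dropped from Theorem 5. Take independent standard normals $\xi_v$ and let

$$f(x)=\sum_{v\in\{\pm1\}^D}\xi_v\,(1-\|x-v\|_\infty)_+ .$$

This process satisfies $\mathbb E(f(x)-f(y))^2\le2\|x-y\|_\infty$ and has $\mathrm{OPT}=\Theta(\sqrt D)$. Each evaluation reveals at most one $\xi_v$, so $n$ evaluations achieve at most $\sqrt{2\ln(n+1)}$.

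## 4. Conclusion

For known, $L$-regular centered stationary priors with $L\le\exp(D^{1/4})$, the best approximation ratio attainable with polynomially many evaluations is $\Theta(\sqrt{\log(DL)})$. No active subspace or additive decomposition is needed, because the spectral measure supplies an effective dimension at every scale. With exact evaluations, restricting the search to one random linear embedding and one batch costs at most a polylogarithmic factor.

We have not optimized the constants or the polynomial in Theorem 5, and the exponent $7/2$ in Theorem 6 may be improvable. The main open question is whether a polylogarithmic ratio can be achieved when the kernel, too, must be learned from the function being optimized.

## References

Asadi, A. R., Abbe, E., and Verdú, S. Chaining mutual information and tightening generalization bounds. In *NeurIPS*, 2018.

Benning, F. and Döring, L. Gradient span algorithms make predictable progress in high dimension. *arXiv preprint*, 2024.

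Djolonga, J., Krause, A., and Cevher, V. High-dimensional Gaussian process bandits. In *NIPS*, 2013.

El Alaoui, A., Montanari, A., and Sellke, M. Optimization of mean-field spin glasses. *Annals of Probability*, 49(6), 2021.

Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65(4), 2002.

Grünewälder, S., Audibert, J.-Y., Opper, M., and Shawe-Taylor, J. Regret bounds for Gaussian process bandit problems. In *AISTATS*, 2010.

Huang, B. and Sellke, M. Tight Lipschitz hardness for optimizing mean field spin glasses. In *FOCS*, 2022.

Kandasamy, K., Schneider, J., and Póczos, B. High dimensional Bayesian optimisation and bandits via additive models. In *ICML*, 2015.

Kent, J. T. and Tyler, D. E. Redescending M-estimates of multivariate location and scatter. *Annals of Statistics*, 19(4), 1991.

Letham, B., Calandra, R., Rai, A., and Bakshy, E. Re-examining linear embeddings for high-dimensional Bayesian optimization. In *NeurIPS*, 2020.

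Montanari, A. Optimization of the Sherrington–Kirkpatrick Hamiltonian. In *FOCS*, 2019.

Munteanu, A., Nayebi, A., and Poloczek, M. A framework for Bayesian optimization in embedded subspaces. In *ICML*, 2019.

Nesterov, Y. and Spokoiny, V. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17(2), 2017.

Papenmeier, L., Nardi, L., and Poloczek, M. Increasing the scope as you learn: Adaptive Bayesian optimization in nested subspaces. In *NeurIPS*, 2022.

Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4), 1994.

Qian, H., Shu, X., Xia, X., Liu, X., Fu, Y., Liang, B., Wang, H., and Dou, L. Automated random embedding for practical Bayesian optimization with unknown effective dimension. *arXiv:2605.23473*, 2026.

Russo, D. and Zou, J. Controlling bias in adaptive data analysis using information theory. In *AISTATS*, 2016.

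Srinivas, N., Krause, A., Kakade, S., and Seeger, M. Gaussian process optimization in the bandit setting: No regret and experimental design. In *ICML*, 2010.

Subag, E. Following the ground states of full-RSB spherical spin glasses. *Communications on Pure and Applied Mathematics*, 74(5), 2021.

Tyler, D. E. A distribution-free M-estimator of multivariate scatter. *Annals of Statistics*, 15(1), 1987.

Wang, Z., Hutter, F., Zoghi, M., Matheson, D., and de Freitas, N. Bayesian optimization in a billion dimensions via random embeddings. *Journal of Artificial Intelligence Research*, 55, 2016.
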